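\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\bC{\mathbb{C}}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[The Cartan barycenter of Banach space norms]
{Complex interpolation and the Cartan barycenter of Banach space norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the Cartan barycenter from positive definite matrices to probability measures with finite first moment on the equivalent norms of a complex Banach space. Calder\'on's complex method takes the place of the weighted geometric mean. The barycenter is contractive for the Wasserstein distance, interpolates multilinear maps exactly, and is preserved by the geometric mean flow centered at it. For finitely many norms it is given by a prediction formula over a Poisson process. If the space is UMD, or is reflexive with the approximation property, we prove that the barycenter commutes with duality and is the only mean between the harmonic and arithmetic means that is preserved by its flow. On these spaces it is also the almost sure limit of iterated complex interpolation along ergodic sequences, pointwise in general and uniformly in the UMD case. For $n$-tuples of spaces with a common Schauder basis we obtain a symmetric interpolation method which satisfies reiteration and is self-dual on reflexive tuples.
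\end{abstract}

\maketitle

\noindent\textit{2020 Mathematics Subject Classification}. 47A64, 46B70, 46B09, 60G55

\noindent\textit{Key words and phrases.} Cartan barycenter, Karcher equation, complex interpolation, geometric mean flow, Poisson process, law of large numbers

\section{Introduction and main theorem}

The positive definite matrices of a given size form a Cartan--Hadamard manifold with geodesics $X\#_tA=X^{1/2}(X^{-1/2}AX^{-1/2})^tX^{1/2}$. The \emph{Cartan barycenter} $G(\mu)$ of a probability measure $\mu$ with finite first moment is the solution $X$ of the \emph{Karcher equation}
\begin{equation}\label{Karcher}
\int\log X^{-1/2}AX^{-1/2}\,d\mu(A)=0.
\end{equation}
Sturm's law of large numbers \cite{St} recovers it from independent samples $A_1,A_2,\dots$ as the limit of the \emph{inductive means}
\begin{equation}\label{inductive}
S_1:=A_1,\qquad S_k:=S_{k-1}\#_{1/k}A_k.
\end{equation}
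For operators on a Hilbert space the Riemannian metric is lost. Nevertheless, \eqref{Karcher} still has a unique solution \cite{LL,LP2}, and the law of large numbers remains true \cite{LP3}.

Hiai and Lim \cite{HL} studied the \emph{geometric mean flow} $X\#_t\mu$, the image of $\mu$ under $A\mapsto X\#_tA$. They differentiated its barycenter at $t=0$, and they proved that for $t\ne0$
\begin{equation}\label{fixed}
X=G(\mu)\iff X=G(X\#_t\mu).
\end{equation}
Earlier cases of \eqref{fixed} are in \cite{LP1,LL,KLL}.

This statement involves only the operation $\#_t$. If $A$ is identified with the norm $(Ax,x)^{1/2}$, then $\#_t$ is Calder\'on's complex interpolation method \cite{Ca} (see, e.g., \cite[Section 3.1]{BR}). So \eqref{fixed} is a reiteration theorem for a method that interpolates several Hilbert spaces at once. We show that this method extends to Banach spaces, and that on a large class of them it does so in only one way.

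Let $E\ne\{0\}$ be a complex Banach space, and let $\cN=\cN(E)$ be the set of its equivalent norms, ordered pointwise. We write $A(x)$ for the value of $A\in\cN$ at $x$, and $A^*\in\cN(E^*)$ for the dual norm. The set $\cN$ is complete for the Thompson metric
$$
d(A,B):=\sup_{x\ne0}|\log A(x)-\log B(x)|.
$$
For $X,A\in\cN$ and $0\le t\le1$, let $X\#_tA$ be Calder\'on's norm
$$
(X\#_tA)(x):=\inf_F\,\sup_{y\in\bR}\max\{X(F(iy)),A(F(1+iy))\}.
$$
Here $F$ runs over the bounded continuous $E$-valued functions on $0\le\re z\le1$ that are holomorphic in the interior and satisfy $F(t)=x$.

Let $\cP^1(\cN)$ be the set of Borel probability measures on $\cN$ that are concentrated on a separable set and have finite first moment. It carries the $1$-Wasserstein distance $d_1^W$, for which the set $\cP_0(\cN)$ of finitely supported measures is dense. The images of $\mu$ under $A\mapsto X\#_tA$ and $A\mapsto A^*$ are denoted by $X\#_t\mu$ and $\mu^*$.

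\begin{definition}
For $X,A\in\cN$ and $x\ne0$ put
$$
\lambda_X^A(x):=\frac{d}{dt}\Big|_{t=0+}\log(X\#_tA)(x).
$$
We call $X$ a \emph{subsolution} for $\mu\in\cP^1(\cN)$ if $\int\lambda_X^A(x)\,d\mu(A)\ge0$ for all $x\ne0$. The \emph{Cartan barycenter} $G(\mu)$ is the pointwise supremum of all subsolutions. We say that $X$ satisfies the \emph{Karcher condition} for $\mu$ if $X$ is a subsolution for $\mu$ and $X^*$ is a subsolution for $\mu^*$.
\end{definition}

For norms given by positive invertible operators we have
$$
\lambda_X^A(x)=\frac{\bigl(X^{1/2}\log(X^{-1/2}AX^{-1/2})X^{1/2}x,x\bigr)}{2(Xx,x)},
$$
and duality is inversion. The two halves of the Karcher condition then say that the integral in \eqref{Karcher} is $\ge0$ and $\le0$.

We call $E$ \emph{admissible} if it is a UMD space, or is reflexive and has the approximation property. Recall from \cite{HNVW} that $E$ is UMD if and only if the Riesz projection is bounded on $L^2(\mathbb T;E)$. UMD spaces are reflexive, and their duals and ultrapowers are UMD. Examples are finite-dimensional spaces, Hilbert spaces, and the $L^p$-spaces and Schatten classes with $1<p<\infty$. Our main theorem concerns all equivalent norms on such a space, with no smoothness or strict convexity assumed.

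\begin{theorem}\label{T:main}
Let $E$ be admissible.
\begin{itemize}
\item[(i)] For every $\mu\in\cP^1(\cN)$ we have $G(\mu)^*=G(\mu^*)$, and $G(\mu)$ is the unique norm in $\cN$ satisfying the Karcher condition for $\mu$.
\item[(ii)] $G$ is the only map $M:\cP_0(\cN)\to\cN$ such that, for all $\mu$,
$$
M(\mu)\le\int A\,d\mu(A),\qquad M(\mu)^*\le\int A^*\,d\mu(A),
$$
and $M\bigl(M(\mu)\#_{1/2}\mu\bigr)=M(\mu)$.
\item[(iii)] Let $(A_k)$ be a stationary ergodic sequence with marginal law $\mu\in\cP^1(\cN)$, and define $S_k$ by \eqref{inductive}. Almost surely, $S_k(x)\to G(\mu)(x)$ for all $x\in E$, and $d(S_k,G(\mu))\to0$ if $E$ is UMD. The same convergence holds for every deterministic sequence that takes finitely many values, with limiting frequencies given by $\mu$.
\end{itemize}
\end{theorem}

By (i), $G$ agrees with the usual barycenter on positive invertible operators. The properties that make it an interpolation method need no assumption on $E$.

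\begin{theorem}\label{T:interp}
For arbitrary complex Banach spaces the following hold.
\begin{itemize}
\item[(i)] $G$ maps $\cP^1(\cN)$ into $\cN$, and $d(G(\mu),G(\nu))\le d_1^W(\mu,\nu)$.
\item[(ii)] Let $T:E_1\times\dots\times E_r\to E_0$ be a nonzero bounded multilinear map. Write $\|T\|_{\mathbf A}$ for its norm with respect to $\mathbf A\in\prod_{i=0}^r\cN(E_i)$. If $\pi$ is a coupling of measures $\mu_i\in\cP^1(\cN(E_i))$, then
$$
\log\|T\|_{(G(\mu_0),\dots,G(\mu_r))}\le\int\log\|T\|_{\mathbf A}\,d\pi(\mathbf A).
$$
\item[(iii)] $G((1-t)\delta_A+t\delta_B)=A\#_tB$ for $A,B\in\cN$ and $0\le t\le1$.
\item[(iv)] The equivalence \eqref{fixed} holds for $X\in\cN$, $\mu\in\cP^1(\cN)$ and $0<t\le1$.
\end{itemize}
\end{theorem}

The central point is the duality in Theorem \ref{T:main}. It comes from a formula for the barycenter of $\mu=\sum_{j=1}^nw_j\delta_{A_j}$, where $w_j>0$. Let $\eta$ be a Poisson process on $(0,\infty)\times\bR\times\{1,\dots,n\}$ with intensity $ds\otimes dy\otimes w$. We regard $s$ as time and use the natural filtration $(\cF_s)$. Let $\tau$ be the time and $J$ the label of the first point $(s,y,j)$ of $\eta$ with $y\in[0,1]$. An $E$-valued random variable is called \emph{elementary} if it has the form
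\begin{equation}\label{elementary}
F=\sum_{(s,y,j)\in\eta,\ s\le\tau}f_s(y,j),\qquad
f_s(y,j)=\sum_{k=2}^N\frac{v_s^{k,j}}{(y+i)^k},
\end{equation}
where the $v^{k,j}$ are bounded predictable processes with values in a finite-dimensional subspace of $E$.

\begin{theorem}\label{T:formula}
For every complex Banach space $E$, every $\mu=\sum_{j=1}^nw_j\delta_{A_j}$ in $\cP_0(\cN)$ and every $x\in E$,
\begin{equation}\label{formula}
G(\mu)(x)^2=\inf\bigl\{\bE\,A_J(x+F)^2:F\text{ elementary}\bigr\}.
\end{equation}
\end{theorem}

At a Hilbertian base point we also obtain analogues of the Lie--Trotter formula and of the operator norm inequality of \cite{HL}.

\begin{corollary}\label{C:LT}
Let $X\in\cN$ be a Hilbertian norm, let $\mu\in\cP^1(\cN)$, and put $\beta(t):=G(X\#_t\mu)$ for $0<t\le1$. Then, uniformly on the unit sphere of $X$,
$$
\lim_{t\searrow0}\beta(t)(x)^{1/t}=\exp\int\lambda_X^A(x)\,d\mu(A).
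$$
The supremum of $\beta(t)(x)^{1/t}$ over this sphere is a non-increasing function of $t$.
\end{corollary}

There are classical extensions of the complex method to several spaces. That of Coifman, Cwikel, Rochberg, Sagher and Weiss \cite{CCRSW} has a duality theorem, but the spaces must be arranged on a circle and the result depends on the arrangement. See Cwikel and Janson \cite{CJ}, who also compare it with the method of Favini and Lions. The symmetrization procedure of \cite{ALM} yields symmetric means, but it differs from the barycenter already for three matrices \cite{BH}.

In finite dimensions, Semmes \cite{Se} related complex interpolation to the geodesics of the Mabuchi metric, whose completion is nonpositively curved \cite{Da}. This suggests an approach to the finite-dimensional case through \cite{St}. Our proofs use no Riemannian structure.

The definition of $G$ as a largest subsolution is modelled on Yamazaki's inequality \cite{Ya}. The power means of Section 2 are adapted from \cite{LP1,LL}. The Hahn--Banach argument of Section 4 is the classical one of prediction theory \cite{HeL,CCRSW}. The main new ingredient is the Hardy space of Section 3, in which the Karcher inequality becomes a submartingale inequality. The results above are proved in Sections 2--4, and Section 5 treats inequivalent norms.

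\section{Geometric mean flows on the space of norms}

We use the following standard facts, all with equality of norms. They are, in order, Theorem 4.4.1, Theorem 4.6.1, Corollary 4.5.2, and consequences of Lemmas 4.3.2 and 4.2.3 in \cite{BL}.
\begin{itemize}
\item[(C1)] If a multilinear map has norm at most $M_0$ for the norms $(X^i)$ and at most $M_1$ for $(A^i)$, then it has norm at most $M_0^{1-t}M_1^t$ for $(X^i\#_tA^i)$.
\item[(C2)] $(X\#_rA)\#_t(X\#_sA)=X\#_{(1-t)r+ts}A$ for $r,s,t\in[0,1]$, with $X\#_0A=X$ and $X\#_1A=A$.
\item[(C3)] $(X\#_tA)^*=X^*\#_tA^*$ if $E$ is reflexive.
\item[(C4)] If $F$ is as in the definition of $X\#_tA$ and $\omega$ is the harmonic measure of the strip at $t$, then
$$
(X\#_tA)(F(t))^2\le\int_{\re z=0}X(F)^2\,d\omega+\int_{\re z=1}A(F)^2\,d\omega.
$$
\item[(C5)] $(X\#_tA)(x)=\inf_V(X|_V\#_tA|_V)(x)$, where $V$ runs over the finite-dimensional subspaces containing $x$.
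\end{itemize}

By (C1), $\#_t$ is monotone in both variables, $(aX)\#_t(bA)=a^{1-t}b^t(X\#_tA)$ for $a,b>0$, and $X\#_tA\le X^{1-t}A^t$ pointwise. Hence
\begin{align}
d(X\#_tA,Y\#_tB)&\le(1-t)d(X,Y)+td(A,B),\label{convex}\\
d_1^W(X\#_t\mu,Y\#_t\nu)&\le(1-t)d(X,Y)+td_1^W(\mu,\nu).\label{convexW}
\end{align}
By (C4) and dominated convergence, if $X_k\searrow X\in\cN$ pointwise, then $X_k\#_tA\searrow X\#_tA$ pointwise.

By (C2), the function $t\mapsto\log(X\#_tA)(x)$ is convex. So $\lambda_X^A(x)$ exists, and
\begin{equation}\label{lambda}
|\lambda_X^A-\lambda_X^B|\le d(A,B),\quad\lambda_X^X=0,\quad
\lambda_{aX}^A=\lambda_X^A-\log a,\quad\lambda_X^{X\#_tA}=t\lambda_X^A.
\end{equation}
The difference quotients decrease to $\lambda_X^A(x)$ and are bounded in modulus by $d(X,A)$. Thus $X$ is a subsolution for $\mu$ if and only if
\begin{equation}\label{sub}
\log X(x)\le\int\log(X\#_tA)(x)\,d\mu(A),\qquad x\ne0,\ 0<t\le1.
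\end{equation}

\begin{lemma}\label{L:largest}
For $\mu\in\cP^1(\cN)$, $G(\mu)$ belongs to $\cN$ and is a subsolution. Moreover,
\begin{equation}\label{geom}
\log G(\mu)(x)\le\int\log A(x)\,d\mu(A),
\end{equation}
$G(\delta_A)=A$, and Theorem \ref{T:interp}\,(i) holds.
\end{lemma}

\begin{proof}
For any $X\in\cN$, \eqref{lambda} shows that $aX$ is a subsolution when $a$ is small. By \eqref{sub} with $t=1$, every subsolution satisfies the bound \eqref{geom}. So $G(\mu)$ is an equivalent norm, and $G(\delta_A)=A$. Since $\#_t$ is monotone, \eqref{sub} passes to the supremum. By \eqref{lambda}, $e^{-d_1^W(\mu,\nu)}G(\mu)$ is a subsolution for $\nu$, and so it is at most $G(\nu)$. Exchanging $\mu$ and $\nu$ completes the proof.
\end{proof}

Let $\mu=\sum_jw_j\delta_{A_j}$ and $0<t\le1$. The map
$$
\Psi_t(X):=\sum_jw_j\,(X\#_tA_j)
$$
on $\cN$ is monotone and homogeneous of degree $1-t$, hence a strict contraction. Its fixed point is the \emph{power mean} $P_t=P_t(\mu)$. Iterating $\Psi_t$ shows that $X\le\Psi_t(X)$ implies $X\le P_t$, and that $X\ge\Psi_t(X)$ implies $X\ge P_t$. By concavity of the logarithm,
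\begin{equation}\label{super}
\sum_jw_j\log(P_t\#_tA_j)\le\log P_t.
\end{equation}

\begin{lemma}\label{L:power}
For $\mu\in\cP_0(\cN)$, $P_t$ decreases pointwise to $G(\mu)$ as $t\searrow0$.
\end{lemma}

\begin{proof}
By \eqref{sub} we have $G(\mu)\le\Psi_t(G(\mu))$, so $G(\mu)\le P_t$. For $s<t$, convexity gives
$$
\Psi_s(X)\le(1-s/t)X+(s/t)\Psi_t(X).
$$
Taking $X=P_t$ we get $P_s\le P_t$. Taking $X=P_s$ we get $P_s\le\Psi_t(P_s)$. By continuity from above, the limit $P_0\ge G(\mu)$ satisfies $P_0\le\Psi_t(P_0)$ for all $t$. Differentiation at $t=0$ shows that $P_0$ is a subsolution, so $P_0\le G(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:interp}\,(ii)]
The function $\log\|T\|_{\mathbf A}$ is Lipschitz in $\mathbf A$. By (i) we may therefore assume that $\pi$ is finitely supported. Put $Y:=G(\mu_0)$, $P^i:=P_t(\mu_i)$, $K:=\|T\|_{(Y,P^1,\dots,P^r)}$ and $m:=\int\log\|T\|_{\mathbf A}\,d\pi$. For $x_0=T(x_1,\dots,x_r)\ne0$, we obtain from \eqref{sub}, (C1) and \eqref{super} that
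\begin{align*}
\log Y(x_0)&\le\int\log(Y\#_tA^0)(x_0)\,d\pi\\
&\le(1-t)\log K+tm+\sum_{i=1}^r\int\log(P^i\#_tA^i)(x_i)\,d\pi\\
&\le(1-t)\log K+tm+\sum_{i=1}^r\log P^i(x_i).
\end{align*}
Thus $\log K\le(1-t)\log K+tm$, that is, $\log K\le m$. Now let $t\searrow0$ and use Lemma \ref{L:power}.
\end{proof}

With $T$ the identity, this shows that $G$ is monotone and positively homogeneous. With $T$ the duality pairing, it gives
\begin{equation}\label{pairing}
|\<x,\xi\>|\le G(\mu)(x)\,G(\mu^*)(\xi),\qquad x\in E,\ \xi\in E^*.
\end{equation}

\begin{lemma}\label{L:finite}
Let $\mu=\sum_jw_j\delta_{A_j}$. For a finite-dimensional subspace $V$ put $G_V:=G(\sum_jw_j\delta_{A_j|_V})$. Then $G_V(x)$ decreases to $G(\mu)(x)$ as $V\ni x$ increases.
\end{lemma}

\begin{proof}
Since $(X\#_tA)|_V\le X|_V\#_tA|_V$, restrictions of subsolutions are subsolutions. Hence $G_V$ decreases to a norm $Y$ with $G(\mu)\le Y\le\sum_jw_jA_j$. For $0\ne x\in V_0\subset V$,
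$$
\log G_V(x)\le\sum_jw_j\log(G_V|_{V_0}\#_tA_j|_{V_0})(x).
$$
By Dini's theorem, $G_V|_{V_0}\to Y|_{V_0}$ in $\cN(V_0)$, so the same inequality holds for $Y$. Letting $V_0$ increase and using (C5), we see that $Y$ is a subsolution. Thus $Y=G(\mu)$.
\end{proof}

\section{A Hardy space over a Poisson process}

Fix $\mu=\sum_{j=1}^nw_j\delta_{A_j}$ with $w_j>0$, and let $\eta,\tau,J$ be as in Section 1. Put $I:=[0,1]$. The time $\tau$ is exponentially distributed with mean $1$, and it is independent of the points with $y\notin I$. Let
$$
\Theta:=\sum_{(s,y,j)\in\eta,\ s\le\tau}\frac1{1+y^2}.
$$
The exponential formula for Poisson processes gives $\bE e^{a\Theta}\le e^a\,\bE e^{2\pi a\tau}<\infty$ for small $a>0$. In particular, the sum in \eqref{elementary} converges absolutely and has moments of all orders.

Let $\cR$ be the linear span of the functions $(y+i)^{-k}$, $k\ge2$. Each $g\in\cR$ satisfies $\int_\bR g\,dy=0$. Let $\cA$ be the space of scalar elementary variables, so that the $E$-valued ones form $\cA\otimes E$. Let $\cH$ be the closure of $\cA$ in $L^2(\cF_\tau)$, and let $\overline{\cH}$ be its complex conjugate.

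\begin{lemma}\label{L:decomp}
There is an orthogonal decomposition $L^2(\cF_\tau)=\bC\oplus\cH\oplus\overline{\cH}$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the space of predictable processes on $\{s\le\tau\}$ that are square integrable for $d\mathbb P\,ds$. We use the martingale representation theorem for Poisson processes \cite{LaP} together with optional stopping. They say that the compensated Poisson integral over $(0,\tau]$ is a unitary map from $\mathcal K\otimes L^2(\bR)\otimes\ell^2(w)$ onto $L^2(\cF_\tau)\ominus\bC$. This map commutes with complex conjugation. For the integrands in \eqref{elementary} the compensator vanishes, so the integral is $F$.

The space $\cR$ is dense in the Hardy space $H^2(\bR)$ of the upper half-plane. Indeed, if $h\in H^2(\bR)$ is orthogonal to $\cR$, then all its derivatives of positive order vanish at $i$, so $h$ is constant and hence zero. Therefore $\cH$ is the image of $\mathcal K\otimes H^2(\bR)\otimes\ell^2(w)$. The lemma follows from $L^2(\bR)=H^2(\bR)\oplus\overline{H^2(\bR)}$.
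\end{proof}

\begin{lemma}\label{L:Dynkin}
Let $W$ be a finite-dimensional complex space. Let $U_0,\dots,U_n$ be real functions on $W$ whose Lipschitz constants on the ball of radius $r$ grow at most polynomially in $r$. Assume that for all $x\in W$ and $g_1,\dots,g_n\in\cR\otimes W$,
\begin{equation}\label{generator}
\sum_{j=1}^nw_j\biggl(\int_{\bR\setminus I}[U_0(x+g_j)-U_0(x)]\,dy
+\int_I[U_j(x+g_j)-U_0(x)]\,dy\biggr)\ge0.
\end{equation}
Then $U_0(x)\le\bE\,U_J(x+F)$ for all $x\in W$ and $F\in\cA\otimes W$.
\end{lemma}

\begin{proof}
For $s\le\tau$, let $M_{s-}$ be $x$ plus the sum in \eqref{elementary} over the points with time less than $s$. Define a predictable function by
$$
h_s(y,j):=\begin{cases}
U_0(M_{s-}+f_s(y,j))-U_0(M_{s-}),&y\notin I,\\
U_j(M_{s-}+f_s(y,j))-U_0(M_{s-}),&y\in I.
\end{cases}
$$
For suitable constants $C,p$ we have $|h_s(y,j)|\le C(1+\Theta)^p(1+y^2)^{-1}$. Almost surely the points of $\eta$ have distinct times, and
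$$
U_J(x+F)-U_0(x)=\sum_{(s,y,j)\in\eta,\ s\le\tau}h_s(y,j).
$$
To see this, delete the jumps with $|y|>R$ from the path. The identity is then a finite telescoping sum, and we let $R\to\infty$ by dominated convergence.

Since $\bE\,\tau(1+\Theta)^p<\infty$, the compensation formula \cite[Section II.1]{JS} shows that the last sum has expectation
$$
\bE\int_0^\tau\sum_jw_j\int_\bR h_s(y,j)\,dy\,ds.
$$
This is nonnegative by \eqref{generator}.
\end{proof}

The harmonic measure of the upper half-plane at $iR$ is
$$
d\omega_R(y)=\frac{R\,dy}{\pi(R^2+y^2)}.
$$
Thus $\pi R\,\omega_R$ increases to Lebesgue measure as $R\to\infty$. This is the link between $\cH$ and the geometric mean flow.

\begin{lemma}\label{L:lower}
For every Banach space $E$, every $x\in E$ and every $F\in\cA\otimes E$,
$$
G(\mu)(x)^2\le\bE\,A_J(x+F)^2.
$$
\end{lemma}

\begin{proof}
Put $Y:=G(\mu)$. It suffices to verify \eqref{generator} for $U_0=Y^2$ and $U_j=A_j^2$. This is trivial at $x=0$, so let $x\ne0$. Put $t:=\omega_R(I)$. There is a conformal map of the strip onto the upper half-plane that takes $t$ to $iR$ and the line $\re z=1$ to the interior of $I$. By (C4),
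\begin{align*}
&(Y\#_tA_j)(x+g_j(iR))^2-Y(x)^2\\
&\quad\le\int_{\bR\setminus I}[Y(x+g_j)^2-Y(x)^2]\,d\omega_R
+\int_I[A_j(x+g_j)^2-Y(x)^2]\,d\omega_R.
\end{align*}
Multiply by $\pi R$ and let $R\to\infty$. Since $\pi Rt\to1$ and $g_j(iR)=O(R^{-2})$, the left side tends to $2Y(x)^2\lambda_Y^{A_j}(x)$. Since $g_j(y)=O(y^{-2})$, the right side tends to the $j$th bracket in \eqref{generator}. Finally, $\sum_jw_j\lambda_Y^{A_j}(x)\ge0$ because $Y$ is a subsolution.
\end{proof}

The approximation hypotheses on $E$ enter through the next lemma. For the use of plurisubharmonic functions to transfer Hilbert transform estimates to Banach space valued martingales, compare \cite{OY}.

\begin{lemma}\label{L:approx}
Let $E$ be admissible and $\Phi\in L^2(\cF_\tau;E^*)$. If $\<v,\Phi\>\in\cH$ for all $v\in E$, then $\Phi$ lies in the closure of $\cA\otimes E^*$.
\end{lemma}

\begin{proof}
Suppose first that $E$ is reflexive and has the approximation property. By a theorem of Grothendieck (see \cite{Ry}), there is a net of finite rank contractions $Q_\alpha$ on $E^*$ converging strongly to the identity. Then $Q_\alpha\Phi\in\cH\otimes E^*$, and $Q_\alpha\Phi\to\Phi$ in $L^2$.

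Now let $E$, and hence $E^*$, be UMD. Let $C$ be the norm of the Riesz projection on $L^2(\mathbb T;E^*)$. We claim that
\begin{equation}\label{Riesz}
\bE\|F_1\|^2\le C^2\,\bE\|F_1+F_2\|^2,\qquad F_1\in\cA\otimes E^*,\ F_2\in\overline{\cA}\otimes E^*,
\end{equation}
where $\overline{\cA}$ is the complex conjugate of $\cA$. Choose a finite-dimensional $V\subset E^*$ containing the values of $F_1$ and $F_2$. Let $W:=V\oplus\overline V$, where $\overline V$ is $V$ with the conjugate complex structure. Then $(F_1,F_2)\in\cA\otimes W$. On $W$ define
$$
\phi(u,v):=C^2\|u+v\|^2-\|u\|^2,\qquad
U(z):=\inf_h\frac1{2\pi}\int_0^{2\pi}\phi(h(e^{i\theta}))\,d\theta,
$$
where $h$ runs over the $W$-valued functions holomorphic near the closed unit disc with $h(0)=z$. If $h=(h_1,h_2)$ vanishes at $0$, then $h_1$ is the Riesz projection of $h_1+h_2$. So $U(0)=0$. Poletsky's theorem \cite{Po} says that such an envelope of a continuous function is plurisubharmonic or identically $-\infty$. Hence $U$ is plurisubharmonic. Also $U\le\phi$, and $U(rz)=r^2U(z)$ for $r>0$.

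Let $\rho_\varepsilon$ be a radial mollifier and $U_\varepsilon:=U*\rho_\varepsilon$. Then $U_\varepsilon$ is smooth and plurisubharmonic, with $U_\varepsilon(0)\ge0$. Its gradient grows at most polynomially, since $U$ is locally integrable and homogeneous. For $g\in\cR\otimes W$,
$$
U_\varepsilon(z+g(iR))-U_\varepsilon(z)\le\int_\bR[U_\varepsilon(z+g)-U_\varepsilon(z)]\,d\omega_R.
$$
Multiplying by $\pi R$ and letting $R\to\infty$, we obtain \eqref{generator} with all $n+1$ functions equal to $U_\varepsilon$. Lemma \ref{L:Dynkin} gives $0\le\bE\,(\phi*\rho_\varepsilon)(F_1,F_2)$, and \eqref{Riesz} follows as $\varepsilon\to0$.

Since $\bE\Phi=0$, Lemma \ref{L:decomp} provides pairs as in \eqref{Riesz} with $F_1^k+F_2^k\to\Phi$ in $L^2(\cF_\tau;E^*)$. By \eqref{Riesz}, $F_1^k$ converges to some $\Phi'$. For each $v\in E$, $\<v,\Phi'\>$ is the orthogonal projection of $\<v,\Phi\>$ onto $\cH$, which is $\<v,\Phi\>$ itself. Hence $\Phi'=\Phi$.
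\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorems \ref{T:main}\,(i) and \ref{T:formula}]
Let $E$ be admissible and $\mu\in\cP_0(\cN)$. Give $L^2(\cF_\tau;E)$ the norm $(\bE A_J(F)^2)^{1/2}$. As $E$ is reflexive, the dual space under the bilinear pairing $\bE\<F,\Phi\>$ is $L^2(\cF_\tau;E^*)$ with the norm $(\bE A_J^*(\Phi)^2)^{1/2}$.

For $x\in E$, let $N(x)$ be the distance from the constant $x$ to $\cA\otimes E$. By the Hahn--Banach theorem there is a $\Phi$ of norm at most $1$ which annihilates $\cA\otimes E$ and whose mean $\xi:=\bE\Phi$ satisfies $\<x,\xi\>=N(x)$. Each $\<v,\Phi\>$ is orthogonal to $\overline{\cH}$, so $\<v,\Phi-\xi\>\in\cH$ by Lemma \ref{L:decomp}. By Lemma \ref{L:approx}, $\Phi-\xi$ is a limit of elementary variables. Lemma \ref{L:lower} for $\mu^*$ therefore gives $G(\mu^*)(\xi)\le1$. Using Lemma \ref{L:lower} for $\mu$ and \eqref{pairing}, we get
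$$
G(\mu)(x)\le N(x)=\<x,\xi\>\le G(\mu)(x)\,G(\mu^*)(\xi)\le G(\mu)(x).
$$
This proves \eqref{formula} for admissible $E$, in particular in finite dimensions. Lemma \ref{L:finite} then gives \eqref{formula} for every $E$.

For admissible $E$, the same chain and \eqref{pairing} show that $G(\mu)$ is the dual norm of $G(\mu^*)$. So $G(\mu)^*=G(\mu^*)$. This extends to $\cP^1(\cN)$ by Theorem \ref{T:interp}\,(i), because $A\mapsto A^*$ is an isometry. By Lemma \ref{L:largest}, $G(\mu)$ now satisfies the Karcher condition. If $X$ also satisfies it, then $X\le G(\mu)$ and $X^*\le G(\mu^*)=G(\mu)^*$, so $X=G(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:interp}\,(iii) and (iv)]
For (iii), let $X:=A\#_tB$ and $u(\theta):=\log(A\#_\theta B)(x)$. By convexity,
$$
u(t)\le(1-t)\,u((1-s)t)+t\,u((1-s)t+s),\qquad0<s\le1.
$$
By (C2), this is \eqref{sub} for $X$ and $(1-t)\delta_A+t\delta_B$. If $\dim E<\infty$, the same argument applies to $X^*$ by (C3). Then $X$ satisfies the Karcher condition, and so it is the barycenter. The general case follows from (C5) and Lemma \ref{L:finite}.

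For (iv), suppose first that $\dim E<\infty$. By \eqref{lambda} and (C3), the Karcher conditions on $X$ for $\mu$ and for $X\#_t\mu$ are the same. This proves \eqref{fixed} in that case.

Next let $E$ be arbitrary, $\mu=\sum_jw_j\delta_{A_j}$ and $X=G(\mu)$. Then $X$ is a subsolution for $X\#_t\mu$, so $X\le G(X\#_t\mu)$. For finite-dimensional $V$ we have $(X\#_tA_j)|_V\le G_V\#_tA_j|_V$. Part (ii) for the inclusion $V\to E$ and the finite-dimensional case give $G(X\#_t\mu)|_V\le G_V$. By Lemma \ref{L:finite}, $G(X\#_t\mu)=X$.

By (i) and \eqref{convexW}, this identity extends to all $\mu\in\cP^1(\cN)$. The same two estimates show that $Z\mapsto G(Z\#_t\mu)$ is a strict contraction, so it has no other fixed point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}\,(ii)]
The map $G$ has the three properties by \eqref{geom}, duality and \eqref{fixed}. Let $M$ have them, and put $X:=M(\mu)$. By induction and (C2), $M(X\#_t\mu)=X$ for $t=2^{-k}$. For these $t$, the first property gives $X\le\Psi_t(X)$, so $X\le P_t(\mu)$. The second property and (C3) give $X^*\le P_t(\mu^*)$. By Lemma \ref{L:power}, $X\le G(\mu)$ and $X^*\le G(\mu^*)=G(\mu)^*$. Thus $X=G(\mu)$.
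\end{proof}

For the law of large numbers we need a uniform version of Lemma \ref{L:power}.

\begin{lemma}\label{L:uniform}
If $E$ is UMD and $\mu\in\cP_0(\cN)$, then $d(P_t(\mu),G(\mu))\to0$ as $t\searrow0$.
\end{lemma}

\begin{proof}
Let $\hat E$ be an ultrapower of $E$ along a free ultrafilter on $\mathbb N$. Limits in $k$ below are taken along this ultrafilter. Each $A\in\cN(E)$ induces $\hat A\in\cN(\hat E)$, and $\mu$ induces $\hat\mu$. The space $\hat E$ is UMD, hence reflexive. Therefore its dual is the ultrapower of $E^*$, and $\hat A^*$ is induced by $A^*$ \cite[Section 7]{He}.

For a finite-dimensional $V\subset\hat E$, lifting a basis gives linear maps $L_k:V\to E$ with $(L_kv)_k$ representing $v$. Their norms from $\hat A|_V$ to $A$ tend to $1$ for each $A$. Hence (C1) and (C5) give $\widehat{X\#_tA}\le\hat X\#_t\hat A$. Applying this to the fixed point equation of $P_t(\mu)$, we obtain
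\begin{equation}\label{ultra}
\widehat{P_t(\mu)}\le P_t(\hat\mu),\qquad\text{and likewise}\qquad\widehat{P_t(\mu^*)}\le P_t(\hat\mu^*).
\end{equation}

Suppose that the lemma fails. Then there are $t_k\to0$ and $x_k\in E$ with $G(\mu)(x_k)=1$ and $P_{t_k}(\mu)(x_k)\ge c>1$. Put $\hat x:=(x_k)$. By monotonicity in $t$ and \eqref{ultra}, $P_t(\hat\mu)(\hat x)\ge c$ for all $t$, so $G(\hat\mu)(\hat x)\ge c$. Theorem \ref{T:main}\,(i) for $\hat E$ provides $\hat\xi=(\xi_k)$ with $G(\hat\mu^*)(\hat\xi)\le1$ and $|\<\hat x,\hat\xi\>|\ge c$. But \eqref{pairing} and \eqref{ultra} give
$$
|\<\hat x,\hat\xi\>|\le\lim_kG(\mu^*)(\xi_k)\le\inf_tP_t(\hat\mu^*)(\hat\xi)\le1,
$$
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}\,(iii)]
First let $A_k=B_{j_k}$ be a deterministic sequence in which $j\in\{1,\dots,n\}$ has limiting frequency $w_j$, and let $\mu=\sum_jw_j\delta_{B_j}$. Fix an integer $r\ge2$, and put $t:=1/r$ and $P:=P_t(\mu)$. On $E\setminus\{0\}$ define
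$$
v_k:=\log\frac{S_k}P,\qquad h_j:=\log\frac{P\#_tB_j}P,\qquad m_k:=\sup v_k.
$$
These are uniformly bounded by \eqref{convex}, and $\sum_jw_jh_j\le0$ by \eqref{super}. For $k\ge r$, convexity gives
$$
\log S_k\le\Bigl(1-\frac rk\Bigr)\log S_{k-1}+\frac rk\log(S_{k-1}\#_tA_k).
$$
Since $S_{k-1}\le e^{m_{k-1}}P$, it follows that
$$
v_k\le\Bigl(1-\frac rk\Bigr)v_{k-1}+\frac rk\bigl[(1-t)m_{k-1}+h_{j_k}\bigr].
$$
Multiplying by $\binom kr$ and summing, we find
$$
v_k\le\sum_{l=r}^kc_{k,l}\bigl[(1-t)m_{l-1}+h_{j_l}\bigr],\qquad
c_{k,l}:=\binom{l-1}{r-1}\Big/\binom kr.
$$
The weights $c_{k,l}$ have sum $1$, increase in $l$, and are at most $r/k$. Summation by parts therefore shows that $\sum_{l:\,j_l=j}c_{k,l}\to w_j$. Hence $\limsup m_k\le(1-t)\limsup m_k$, which means that $\limsup m_k\le0$.

By (C3), the norms $S_k^*$ are the inductive means of the $A_k^*$, so the same argument applies to them. Thus, for each $t=1/r$,
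$$
S_k\le(1+o(1))P_t(\mu),\qquad S_k^*\le(1+o(1))P_t(\mu^*).
$$
By Lemma \ref{L:power}, $\limsup S_k(x)\le G(\mu)(x)$, and
$$
\liminf S_k(x)\ge\sup_{\xi\ne0}\frac{|\<x,\xi\>|}{G(\mu^*)(\xi)}=G(\mu)(x),
$$
where the equality is part (i). If $E$ is UMD, part (i) and Lemma \ref{L:uniform} for $\mu$ and $\mu^*$ give $d(S_k,G(\mu))\to0$.

Now let $(A_k)$ be stationary and ergodic. Given $\varepsilon>0$, choose a Borel map $q:\cN\to\cN$ with finite range and $\int d(A,q(A))\,d\mu(A)<\varepsilon$. Let $S_k'$ be the inductive means of the $q(A_k)$. By \eqref{convex},
$$
d(S_k,S_k')\le\frac1k\sum_{l=1}^kd(A_l,q(A_l)).
$$
By Birkhoff's theorem, almost surely the right side is eventually less than $\varepsilon$, and the deterministic case applies to $(S_k')$ with the measure $q_*\mu$. Also $d(G(q_*\mu),G(\mu))<\varepsilon$. Letting $\varepsilon\to0$ along a sequence finishes the proof.
\end{proof}

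\begin{proof}[Proof of Corollary \ref{C:LT}]
Let $(\cdot,\cdot)$ be the inner product of $X$, and put $A'(y):=\sup\{|(x,y)|:A(x)\le1\}$. By (C3), the operation $A\mapsto A'$ commutes with $\#_t$. So $Y:=A'\#_{1/2}A$ satisfies $Y'=Y$. Then $X^2\le YY'=Y^2$, and dualizing gives $Y=X$. For $-1\le t\le1$ put $X_t:=A'\#_{(1+t)/2}A$. For $t\ge0$ we have $X_t=X\#_tA$ and $X_{-t}=X_t'$.

Let $X(x)=1$, and put $a_t:=\log X_t(x)$. This is a convex function of $t$ with $a_0=0$, so $-a_{-t}\le t\lambda_X^A(x)\le a_t$ for $t>0$. By \eqref{geom} and \eqref{pairing},
\begin{equation}\label{squeeze}
-\int a_{-t}\,d\mu(A)\le\log\beta(t)(x)\le\int a_t\,d\mu(A).
\end{equation}

We claim that $a_t+a_{-t}=O(t^{3/2})$. Here and below the constants depend only on $d(X,A)$, and $0<t\le1/2$. Choose $F$ holomorphic on $|\re z|<1$ with $F(0)=x$ and $X_{\re z}(F(z))\le1+t^2$. By the Cauchy estimates, $v:=F'(0)$ is $O(1)$ and $X_{\pm t}(x\pm tv)\le1+O(t^2)$. Since $X$ is Hilbertian and $d(X_{\pm t},X)=O(t)$,
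$$
X_{\pm t}(x\mp\sqrt t\,v)\le1\mp\sqrt t\,\re(v,x)+O(t).
$$
The identity $(1+\sqrt t)x=(x\pm tv)+\sqrt t\,(x\mp\sqrt t\,v)$ now gives
$$
X_{\pm t}(x)\le1\mp t\re(v,x)+O(t^{3/2}),
$$
which proves the claim. Also $a_t+a_{-t}\le2t\,d(X,A)$. The uniform limit follows from \eqref{squeeze} by dominated convergence.

For the last assertion let $s<t$. By homogeneity it suffices to show that $\beta(s)\le X$ implies $\beta(t)\le X$. The map $\Gamma(Z):=G(Z\#_{s/t}(X\#_t\mu))$ is a monotone strict contraction, and its fixed point is $\beta(t)$ by \eqref{fixed}. Since $\Gamma(X)=\beta(s)\le X$, iteration gives $\beta(t)\le X$.
\end{proof}

\section{Interpolation of spaces with a common basis}

In this section a \emph{sequence space} is a Banach space of complex sequences in which the unit vectors form a Schauder basis. Let $c_{00}=\bigcup_m\bC^m$, and let $Q_m$ be the projection onto the first $m$ coordinates, with $Q_0=0$.

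Let $\mathbf X=(X_1,\dots,X_n)$ be a tuple of sequence spaces and $w$ a probability vector with positive entries. Let $G_m$ be the barycenter, with weights $w$, of the restricted norms $X_j|_m$ on $\bC^m$. As in Lemma \ref{L:finite}, $G_m$ decreases to a seminorm on $c_{00}$, which is at most $\sum_jw_j\|\cdot\|_{X_j}$. By Theorem \ref{T:interp}\,(ii), the coordinate functionals are bounded for this seminorm and the $Q_m$ are uniformly bounded. So it is a norm, and its completion $[\mathbf X]_w$ is a sequence space. The construction does not depend on the order of the pairs $(X_j,w_j)$.

\begin{theorem}\label{T:tuples}
For tuples of sequence spaces the following hold, all identities being isometric.
\begin{itemize}
\item[(i)] If a multilinear map $T$ on $c_{00}^r$ has norm at most $M_j$ from $X_j^1\times\dots\times X_j^r$ to $X_j^0$ for each $j$, then it has norm at most $\prod_jM_j^{w_j}$ from $[\mathbf X^1]_w\times\dots\times[\mathbf X^r]_w$ to $[\mathbf X^0]_w$.
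\item[(ii)] For $n=2$ and $w=(1-t,t)$, $[\mathbf X]_w$ is Calder\'on's space $[X_1,X_2]_t$.
\item[(iii)] If $X=[\mathbf X]_w$ and $Y_j=[X,X_j]_t$ with $0<t<1$, then $[\mathbf Y]_w=X$.
\item[(iv)] If all $X_j$ are reflexive, then $([\mathbf X]_w)^*=[X_1^*,\dots,X_n^*]_w$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) On $(\bC^m)^r$, the maps $Q_kT$ converge to $T$ in norm in each $X_j^0$, and hence in $[\mathbf X^0]_w$. Apply Theorem \ref{T:interp}\,(ii) to these maps. Then let $k\to\infty$, and afterwards $m\to\infty$.

(ii) For sequence spaces $X,Y$, the space $[X,Y]_t$ is again a sequence space. Its norm on $c_{00}$ is $\lim_mX|_m\#_tY|_m$. Indeed, $Q_mF\to F$ uniformly on both boundary lines for each $F$ in Calder\'on's class of functions vanishing at infinity. Now use Theorem \ref{T:interp}\,(iii).

(iii) We have $Y_j|_m\le G_m\#_tX_j|_m$. By monotonicity and \eqref{fixed}, the barycenter of the $Y_j|_m$ is at most $G_m$. This gives one inequality between the norms.

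For the other, $X|_m$ is the limit of the subsolutions $G_k|_m$, so it is a subsolution for the $X_j|_m$. Letting $m\to\infty$ in \eqref{sub} gives
$$
\log\|x\|_X\le\sum_jw_j\log\|x\|_{[X,X_j]_{st}},\qquad0\ne x\in c_{00},\ 0<s\le1.
$$
Now $[X,X_j]_{st}=[X,Y_j]_s$ by \cite[Theorem 4.6.1]{BL}, and on $\bC^m$ the norm of this space is at most $X|_m\#_sY_j|_m$. So $X|_m$ is a subsolution for the $Y_j|_m$, and it is at most their barycenter.

(iv) A basis of a reflexive space is shrinking, so $\mathbf X^*:=(X_1^*,\dots,X_n^*)$ is a tuple of sequence spaces. By (i), $[\mathbf X^*]_w\subset([\mathbf X]_w)^*$ contractively.

Let $\xi$ be in the unit ball of $([\mathbf X]_w)^*$. By Lemma \ref{L:lower}, the functional $x+F\mapsto\<x,\xi\>$ on $c_{00}+\cA\otimes c_{00}$ is contractive for the norm $(\bE\|\cdot\|_{X_J}^2)^{1/2}$. By the Hahn--Banach theorem and reflexivity, it is represented by some
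$$
\Phi\in\bigoplus_jL^2(\{J=j\};X_j^*)\qquad\text{with}\qquad\bE\|\Phi\|_{X_J^*}^2\le1.
$$
By Lemma \ref{L:decomp}, each coordinate of $\Phi-\xi$ lies in $\cH$. Lemma \ref{L:lower} therefore gives
$$
\|(Q_m-Q_k)\xi\|_{[\mathbf X^*]_w}^2\le\bE\|(Q_m-Q_k)\Phi\|_{X_J^*}^2,\qquad m>k\ge0.
$$
Since $Q_m\Phi\to\Phi$ in $L^2$, it follows that $\xi$ lies in the unit ball of $[\mathbf X^*]_w$.
\end{proof}

\section{Final remarks and open problems}

(1)\enspace The Karcher condition cannot be replaced by the single equation $\int\lambda_X^A\,d\mu(A)=0$. On $\bC^2$ let
$$
A_\pm(x):=\max\{e^{\pm1}|x_1|,e^{\mp1}|x_2|\},\qquad\mu:=\tfrac12(\delta_{A_+}+\delta_{A_-}).
$$
Then $X=G(\mu)$ is the maximum norm, but $\lambda_X^{A_\pm}(1,1)=1$. Since $G(X\#_t\mu)=X$ for all $t$, the limit formula of Corollary \ref{C:LT} also fails at this non-Hilbertian base point.

(2)\enspace Let $E$ be UMD, and let $\varphi:\cN\to\bR$ be continuous and convex along the curves $X\#_tA$. Theorem \ref{T:main}\,(iii) gives Jensen's inequality $\varphi(G(\mu))\le\int\varphi\,d\mu$ for $\mu\in\cP_0(\cN)$. For example, on $\bC^m$ the volume of the unit ball is log-concave along these curves \cite{CE}. Hence the unit ball of $G(\mu)$ has volume at least the weighted geometric mean of the volumes of the given balls.

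(3)\enspace Let $T_j$ be the compression to $\bC\oplus\cH$ of multiplication by the indicator of $\{J=j\}$. For positive invertible operators $A_j$, Theorem \ref{T:formula} says that $G(\mu)^{-1}$ is the compression of $(\sum_jT_j\otimes A_j)^{-1}$ to the constants. Abstract representations of this type exist for general operator means \cite{Na}. Here the $T_j$ are explicit Toeplitz operators.

(4)\enspace We do not know whether $G(\mu)^*=G(\mu^*)$ holds for every reflexive space. For such spaces the only missing step is Lemma \ref{L:approx}. Also, the proof of Lemma \ref{L:uniform} is indirect. It would be useful to have a rate of convergence in Theorem \ref{T:main}\,(iii) for bounded independent samples, in terms of the UMD constant.

\end{document}
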